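# The Computational Price of Calibration in Adversarially Robust Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate loss should be faithful to its target and easy to minimize. For adversarially robust classification with unit-norm linear models, Bao, Scott and Sugiyama proved that convex losses are never calibrated, and proposed nonconvex calibrated losses instead. We ask whether their negative result survives when "convex" is replaced by "minimizable in polynomial time". Among Lipschitz losses it does, with exactly one exception: a family of concave parabolas. Under the randomized Exponential Time Hypothesis, minimizing any fixed non-quadratic Lipschitz loss takes time $M^{\Omega(\log\log M)}$, where $M$ is the input length divided by the accuracy. This rate is optimal. For the nonconvex class of Bao et al., the bound persists when the unit sphere is relaxed to the unit ball. Their three example losses are NP-hard to minimize, but their class also contains an infinite hierarchy of calibrated losses of quasi-polynomial complexity.

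**Keywords:** surrogate loss, calibration, adversarial robustness, computational lower bounds

## 1. Introduction

An adversarially robust classifier must predict correctly on a whole neighborhood of each test point. The resulting robust 0-1 loss is hard to optimize, so learning algorithms minimize a surrogate. A basic requirement on the surrogate is *calibration*: at each input, nearly minimizing its conditional risk should nearly minimize the conditional robust risk.

Bao et al. (2020) studied this requirement for linear models of unit norm. They showed that it excludes all convex losses, and they characterized calibration within a nonconvex class containing shifted ramp and sigmoid losses. Convexity, however, is only a means to efficient optimization. Their results leave open whether a calibrated loss can be minimized efficiently by other means.

We settle this question for Lipschitz losses. Under the randomized Exponential Time Hypothesis (ETH), a loss is both calibrated and minimizable in polynomial time only if
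$$\phi(\alpha)=c_0-c_1\alpha-c_2\alpha^2\quad\text{on }[-1,1],\qquad c_1,c_2>0. \tag{1}$$
Conversely, these losses are calibrated for all perturbation radii at once, and minimizing them is a trust-region problem. The table summarizes our results. Here $M$ is the input length divided by the accuracy, and the lower bounds on time assume ETH.

| Loss | Calibrated | Cost of minimization |
|---|---|---|
| Parabolas (1) | yes | $M^{O(1)}$ |
| Every non-quadratic Lipschitz loss | either | $M^{\Omega(\log\log M)}$ |
| One smooth non-quadratic loss | no | $M^{\Theta(\log\log M)}$ |
| A family $\phi_p$, $p>1$ | yes | between $e^{\Omega(\log^pM)}$ and $e^{O(\log^{2p+2}M)}$ |
| Ramp, sigmoid, modified squared | for suitable shifts | NP-hard |

The second row is the main result. Its difficulty is that the loss is fixed and cannot be rescaled. The loss may agree with a quadratic except at large margins, which are rare in high dimension. The third and fourth rows show that this obstacle is real: unless NP has quasi-polynomial randomized algorithms, no NP-hardness proof can cover all non-quadratic losses, or even all calibrated ones. Our reduction therefore works at very high accuracy and, when necessary, packs many Boolean variables into each coordinate.

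Sections 2 and 3 set up the problem, and Section 4 discusses earlier work. Section 5 introduces the analytic tools. Section 6 gives the lower bound and its tightness. Section 7 constructs calibrated losses with fast algorithms, and Section 8 treats the examples of Bao et al. Section 9 concludes. Complete proofs are in the appendices.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$. Features lie in the unit ball of $\mathbb R^d$, $d\ge2$, and labels lie in $\{\pm1\}$. The model class is $\mathcal F_{\rm lin}=\{x\mapsto\theta^\top x:\|\theta\|=1\}$.

All margins lie in $[-1,1]$, so a *loss* is a Lipschitz function $\phi:[-1,1]\to\mathbb R$. We extend it to $\mathbb R$ by the constants $\phi(\pm1)$. It is *quadratic* if it equals a polynomial of degree at most two on $[-1,1]$. Its even part is described by
$$h(\alpha)=2\phi(0)-\phi(\alpha)-\phi(-\alpha).$$
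With $Z=YX$, the $\phi$-risk is $R(\theta)=\mathbb E\,\phi(\theta^\top Z)$.

A *form* is a homogeneous polynomial. For a form $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients, and let $\|P\|_\infty=\max_{\|w\|=1}|P(w)|\le\|P\|_1$. The symbols $\xi$ and $G$ denote a standard Gaussian scalar and vector. The monic Hermite polynomials are $\mathrm{He}_\ell(x)=\mathbb E(x+i\xi)^\ell$.

## 3. Calibrated Surrogates and Their Minimization

Fix a perturbation radius $\gamma\in(0,1)$. On $\mathcal F_{\rm lin}$, the robust 0-1 loss is $\mathbf 1\{y\theta^\top x\le\gamma\}$. At a point $x$ with $\mathbb P(Y=+1\mid x)=\eta$, the conditional $\phi$-risk is
$$\eta\phi(\alpha)+(1-\eta)\phi(-\alpha),\qquad \alpha=\theta^\top x\in[-\|x\|,\|x\|].$$
Let $\Delta\mathcal C_\phi$ be its excess over the minimum in $\alpha$. Define $\Delta\mathcal C_\gamma$ likewise for the robust 0-1 loss. The loss $\phi$ is *calibrated* if for all $x,\eta$ and $\varepsilon>0$ there is $\delta>0$ such that $\Delta\mathcal C_\phi<\delta$ implies $\Delta\mathcal C_\gamma<\varepsilon$.

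**Proposition 1 (Bao et al., 2020, corrigendum, Section 7).** *Suppose that $\phi$ is nonincreasing, that $\phi(-\alpha)>\phi(\alpha)$ on $(\gamma,1]$, and that its conditional risk is quasiconcave in $\alpha$ for every $\eta$. Then $h$ is nondecreasing on $[0,1]$, and $\phi$ is calibrated if and only if $h(\alpha)>h(\gamma)$ for all $\alpha\in(\gamma,1]$.*

We study the following problem for a fixed loss.

**Definition 2.** An instance of $\mathrm{MIN}(\phi)$ consists of $n$ labeled rational points and an accuracy $\varepsilon\in(0,1/10)$. The goal is to find, with probability at least $2/3$, a unit vector whose empirical $\phi$-risk is within $\varepsilon$ of the minimum. The output is represented by a rational vector in its direction. The *size* $M$ is the bit length of the instance divided by $\varepsilon$. The problem $\mathrm{MIN}_{\rm ball}(\phi)$ is the same with the constraint $\|\theta\|\le1$.

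Algorithms and implicit constants may depend on $\phi$. The parameters of explicitly named losses are taken to be rational.

**Assumption 1 (randomized ETH).** For some $c>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{cm})$.

By the sparsification lemma (Impagliazzo et al., 2001), this is equivalent to the usual formulation in terms of the number of variables.

## 4. Related Work

Awasthi et al. (2021a,b) extended the calibration results of Bao et al. to other model classes. They also showed that calibration does not imply consistency, and that continuous surrogates fail to be consistent for linear models without distributional assumptions. Meunier et al. (2022) and Frank and Niles-Weed (2023) treat the class of all measurable functions. These papers do not classify losses by their cost of minimization.

The closest earlier work is that of Zhang et al. (2015). They minimize any Lipschitz loss over the unit ball in time $\mathrm{poly}(n,d)\,e^{O(\varepsilon^{-2}\log(1/\varepsilon))}$, and they prove NP-hardness for two particular piecewise linear losses. One of these is equivalent to the ramp loss with shift $1$. Our lower bound covers every non-quadratic Lipschitz loss. Shalev-Shwartz et al. (2011) and Diakonikolas et al. (2019) prove hardness as the Lipschitz constant grows or the margin shrinks, whereas both are fixed here. Lee et al. (2021) and Luo et al. (2023) give quasi-polynomial algorithms, at constant relative accuracy, for the related problem of maximizing a kernel density estimate.

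Several ingredients of our proofs are borrowed. Hermite expansions connect risk minimization with tensor problems in Ge et al. (2018) and Mondelli and Montanari (2019). Our hard quartic and cubic forms are those of Motzkin and Straus (1965) and Nesterov (2003). Grouping Boolean variables into a larger alphabet is a standard device under ETH (Traxler, 2008). The upper bounds use the trust-region subproblem (Moré and Sorensen, 1983), real algebraic decision procedures (Renegar, 1992), and Maurey's sampling lemma (Pisier, 1981).

## 5. Hermite Analysis of a Loss

Rotation-invariant data give the same risk to every unit vector. We tilt such data so that the risk reproduces a prescribed form. For a form $P(w)=\sum_{\mathbf k}P_{\mathbf k}w^{\mathbf k}$ of degree $\ell$, define
$$W_P(x)=\sum_{\mathbf k}P_{\mathbf k}\prod_i\mathrm{He}_{k_i}(x_i),\qquad H_\ell(\sigma)=\mathbb E[\phi(\sigma\xi)\mathrm{He}_\ell(\xi)].$$
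The first lemma is standard.

**Lemma 3.** *For every bounded continuous $f$ and every unit vector $w$,*
$$\mathbb E[f(w^\top G)W_P(G)]=\mathbb E[f(\xi)\mathrm{He}_\ell(\xi)]\,P(w).$$
*Moreover, $|W_P(x)|\le\|P\|_1(\|x\|+\ell)^\ell$.*

Tilting $\sigma G$ thus produces a signal of strength $H_\ell(\sigma)$. We must also truncate the data to the unit ball. When $\sigma^2=1/(2\lambda)$ and the dimension is a small multiple of $\lambda$, this causes an error of roughly $e^{-\lambda}$. The next lemma says that the signal of every non-quadratic loss beats that error exponentially.

**Lemma 4.** *If $\phi$ is not quadratic, there are $\ell_0\in\{3,4\}$, $b\in(0,1)$ and $C>1$ such that, for every large $\Lambda$, some $\lambda\in[\Lambda,C\Lambda]$ satisfies*
$$|\mathcal L(\lambda)|\ge e^{-b\lambda},\qquad\text{where }\ \mathcal L(\lambda)=\int_{\mathbb R}\phi(x)\,\partial_x^{\ell_0}e^{-\lambda x^2}\,dx .$$

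## 6. Non-quadratic Surrogates Are Not Efficiently Minimizable

The lower bound needs no assumption of monotonicity, differentiability or calibration.

**Theorem 5.** *Assume ETH, and let $\phi$ be any non-quadratic loss. There is $c>0$ such that no algorithm solves $\mathrm{MIN}(\phi)$ in time $O(M^{c\log\log M})$. If $h$ is nondecreasing on $[0,1]$, the same holds for $\mathrm{MIN}_{\rm ball}(\phi)$.*

*Proof (Sketch).* Given a formula with $m$ clauses, apply Lemma 4 with $\Lambda=\Theta(m/\log m)$. The resulting signal has low degree and supports only $O(m/\log m)$ dimensions, which is not enough. By the heat equation, differentiating in the variance raises the Hermite degree by two. Taylor's theorem therefore gives a comparable signal at a much smaller variance or at a much larger degree.

In the first case, there is room for a hard cubic form in $O(m^2)$ variables. In the second, we pack $\Omega(\log m)$ Boolean variables into each coordinate. Either way, accuracy $e^{-O(m/\log m)}$ decides the formula. ∎

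**Remark.** By Proposition 1, the statement about the ball covers every non-quadratic loss in the class of Bao et al. Their hardness is therefore not caused by the nonconvexity of the sphere. Our instances also have deterministic labels, so a low-noise condition does not help.

The rate in Theorem 5 cannot be raised.

**Theorem 6.** *Let $\phi(\alpha)=e^{1/(\alpha+1/2)}$ for $\alpha<-1/2$, and $\phi(\alpha)=0$ otherwise. Then $\mathrm{MIN}(\phi)$ can be solved in time $M^{O(\log\log M)}$.*

*Proof (Sketch).* If $d\ge8\log(3/\varepsilon)$, a random unit vector is nearly optimal. Otherwise, replace $\phi$ by a polynomial of degree $O(\log^2(1/\varepsilon))$ and optimize algebraically. ∎

## 7. Calibrated Surrogates with Fast Algorithms

The exception left by Theorem 5 does contain calibrated losses.

**Theorem 7.** *A quadratic loss is calibrated if and only if it has the form (1). In that case*
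$$\Delta\mathcal C_\phi\ \ge\ \min\{c_1,2\gamma c_2\}\,(\|x\|-\gamma)_+\,\Delta\mathcal C_\gamma .$$
*For every quadratic loss with rational coefficients, $\mathrm{MIN}(\phi)$ can be solved in time $M^{O(1)}$.*

One example is $\phi(\alpha)=1-(1+\alpha)^2/4$, which decreases from $1$ to $0$ and belongs to the class of Proposition 1. Combining Theorems 5 and 7 gives the classification.

**Corollary 8.** *Under ETH, every calibrated loss that can be minimized over $\mathcal F_{\rm lin}$ in polynomial time has the form (1). Every loss of that form with rational coefficients has both properties.*

One might expect all other calibrated losses to be NP-hard to minimize. The following family shows otherwise. For $p>1$, put $\kappa=1/(p-1)$ and
$$\psi(\alpha)=\int_0^{(\alpha-\gamma)_+}e^{-x^{-\kappa}}dx,\qquad \phi_p(\alpha)=2-\alpha-\psi(\alpha)\quad(|\alpha|\le1).$$
This loss is linear up to the margin $\gamma$, and then bends downward more slowly than any power.

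**Theorem 9.** *The loss $\phi_p$ satisfies the assumptions of Proposition 1 and is calibrated. Both $\mathrm{MIN}(\phi_p)$ and $\mathrm{MIN}_{\rm ball}(\phi_p)$ can be solved in time $\exp(O(\log^{2p+2}M))$. Under ETH, there is $c>0$ such that neither can be solved in time $O(\exp(c\log^pM))$.*

*Proof (Sketch).* An optimal vector is proportional to the gradient at that vector. Given an approximation to it, the error in the gradient is a signed combination of data points with small total weight. Guessing polylogarithmically many of these points halves the distance to the optimum, and we repeat this step. For the lower bound, we place the data just below the margin at which the loss starts to bend. ∎

Under ETH, $\phi_{p'}$ is therefore strictly harder than $\phi_p$ whenever $p'>2p+2$.

## 8. Examples

Bao et al. propose three families, each calibrated for suitable shifts $\beta$:

- the ramp loss $\min\{1,(1-\alpha+\beta)_+/2\}$;
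- the sigmoid loss $1/(1+e^{\alpha-\beta})$;
- the modified squared loss $\min\{1,(1-\alpha+\beta)_+^2\}$.

**Proposition 10.** *Both $\mathrm{MIN}(\phi)$ and $\mathrm{MIN}_{\rm ball}(\phi)$ are NP-hard at inverse-polynomial accuracy, under randomized reductions, for the ramp loss with $0<\beta<2$, the sigmoid loss with $\beta>0$, and the modified squared loss with $0\le\beta<1$.*

The case of the ramp loss with $\beta=1$ is due to Zhang et al. (2015, Lemma 4).

## 9. Conclusion

For unit-norm linear models, the incompatibility between calibration and convexity extends under ETH to polynomial-time minimization, with concave parabolas as the only exception. The general lower bound is tight. For non-quadratic calibrated losses a gap remains: all need time $M^{\Omega(\log\log M)}$, while our fastest examples take time $\exp(O(\log^{4+\delta}M))$ for arbitrarily small $\delta>0$. Our results concern calibration and global minimization of the surrogate. They make no claim of consistency for the parabolas.

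# Appendix

Appendix A constructs the hard forms and distributions. Appendix B proves the statements of the main text. In the lower bounds, $m$ is sufficiently large, and we normalize $\phi$ to be $1$-Lipschitz with $\phi(0)=0$. Thus $|\phi|\le1$ and $|h|\le2$ on $\mathbb R$.

## A. Useful Lemmas

### A.1 Forms that encode a formula

Let $\Phi$ have $m$ clauses, each with three literals. A form $P$ *encodes $\Phi$ with gap $g>0$* if there is an explicitly known threshold $\vartheta\ge g$ such that $\|P\|_\infty\ge\vartheta$ when $\Phi$ is satisfiable, and $\|P\|_\infty\le\vartheta-g$ otherwise. A unit vector with $|P(w)|\ge\vartheta-g/4$ is a *witness*. It certifies satisfiability, even if $P(w)-\vartheta$ is evaluated only to accuracy $g/8$.

Put $B=\lfloor\frac1{10}\log_2m\rfloor$ and $q=2^B$. Then $q$ is even and $q\le m^{1/10}$.

**Lemma 11.** *The formula $\Phi$ is encoded by each of the following forms with integer coefficients:*

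1. *a nonnegative quartic in $3m$ variables;*
2. *a cubic in at most $8m^2$ variables;*
3. *a form of odd degree $3q+1$ in $\Theta(m/\log m)$ variables.*

*The construction time, $\|P\|_1$ and $1/g$ are $m^{O(1)}$ in parts 1 and 2, and $m^{O(q)}$ in part 3.*

*Proof.* **Part 1.** Take one vertex for each occurrence of a literal. Join two vertices if they lie in different clauses and are not complementary. The clique number $k$ of this graph equals $m$ if $\Phi$ is satisfiable, and is at most $m-1$ otherwise. By the Motzkin–Straus theorem,
$$P_4(w)=\sum_{ij\in E}w_i^2w_j^2\quad\text{satisfies}\quad\|P_4\|_\infty=\tfrac12(1-1/k).$$
The gap is at least $1/(2m^2)$.

**Part 2.** Let $P_3(w,y)=\sum_{ij\in E}w_iw_jy_{ij}$. Maximizing over the direction of $y$ gives $\|y\|\sqrt{P_4(w)}$. Hence $\|P_3\|_\infty=\frac2{\sqrt{27}}\|P_4\|_\infty^{1/2}$, and the gap is at least $1/(8m^2)$.

**Part 3.** Adding dummy variables if needed, split the Boolean variables into $J=\lceil3m/B\rceil$ blocks of size $B$. Identify the assignments to a block with $\{0,\dots,q-1\}$. For $x=(x_0,\dots,x_J)$, define
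$$D_j(x)=\prod_{a=0}^{q-1}(x_j-ax_0),\qquad 1\le j\le J.$$
To a literal in block $j$, associate the product of $x_j-ax_0$ over the $q/2$ values of $a$ that make it true. For a clause $c$, let $Q_c$ be the product of the forms of its three literals. Then
$$S(x)=\|x\|^q\sum_jD_j(x)^2+\sum_cQ_c(x)^2$$
is a nonnegative form of degree $3q$ with $\|S\|_1=m^{O(q)}$. A satisfying assignment $(a_1,\dots,a_J)$ gives $S(1,a_1,\dots,a_J)=0$.

Suppose that $\Phi$ is unsatisfiable and $\|x\|=1$. Put $\mu=1/(4q\sqrt{J+1})$. We claim that $S(x)\ge\mu^{3q}$. This is clear if all factors of some $D_j$ have magnitude at least $\mu$.

Otherwise, choose $a_j$ with $|x_j-a_jx_0|<\mu$ for each $j$. Every coordinate then has magnitude at most $q|x_0|+\mu$, and some coordinate has magnitude at least $4q\mu$. So $|x_0|\ge2\mu$, and $|x_j-ax_0|\ge\mu$ for all $a\ne a_j$. The assignment $(a_j)$ violates some clause $c$. All factors of $Q_c$ then have magnitude at least $\mu$, which proves the claim.

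Finally, write
$$\omega_{j,k}=\max_{t^2+r^2=1}|t|^j|r|^k\ge2^{-(j+k)},$$
an explicit square root of a rational number. Set $P(t,x)=t\,(\|S\|_1\|x\|^{3q}-S(x))$. Then
$$\|P\|_\infty=\omega_{1,3q}\Big(\|S\|_1-\min_{\|x\|=1}S(x)\Big),$$
so the gap is at least $\omega_{1,3q}\mu^{3q}$. Expanding $P$ into monomials takes time $m^{O(q)}$. ∎

A form $P$ of odd degree $k$ can be *raised* to any degree $\ell\ge k$ by passing to $t^{\ell-k}P(w)$, where $t$ is a new variable. This multiplies the threshold and the gap by $\omega_{\ell-k,k}\ge2^{-\ell}$. The raised form is odd in $w$, so its range on the sphere is symmetric about zero.

### A.2 Tilted Gaussian distributions

For $\delta\in(0,1/4)$, put $c_\delta=\delta/\log(1/\delta)$.

**Lemma 12.** *If $G$ has dimension $N\le c_\delta T$ and $\ell\ge1$, then*
$$\mathbb E\big[(\|G\|+\ell)^\ell\,\mathbf 1\{\|G\|^2>T\}\big]\le e^{1/(2\delta)}\ell^\ell e^{-(1-3\delta)T/2}.$$

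*Proof.* For $u\ge0$ we have $(u+\ell)^\ell\le\ell^\ell e^u\le\ell^\ell e^{1/(2\delta)}e^{\delta u^2/2}$. Also
$$\mathbb E\big[e^{\delta\|G\|^2/2}\mathbf 1\{\|G\|^2>T\}\big]\le e^{-(1-2\delta)T/2}\,\mathbb E\,e^{(1-\delta)\|G\|^2/2}=e^{-(1-2\delta)T/2}\delta^{-N/2}.$$
The assumption on $N$ gives $\delta^{-N/2}\le e^{\delta T/2}$. ∎

Let $P$ be a form of degree $\ell$ in $N\le c_\delta T$ variables, with $T$ large. Put
$$\tau=\frac1{2\|P\|_1(T+\ell)^\ell}.$$
Let $\widetilde G$ have density
$$\mathcal N^{-1}(1+\tau W_P(x))\,\mathbf 1\{\|x\|^2\le T\} \tag{2}$$
with respect to the standard Gaussian measure. By Lemma 3, $|\tau W_P|\le1/2$ on the support. By Lemma 12, the support has Gaussian measure at least $1/2$. Hence the normalizing constant satisfies $1/4\le\mathcal N\le3/2$.

Our data $Z$ will be $\sigma\widetilde G$ or $\pm(s,\sigma\widetilde G)$, with parameters ensuring $\|Z\|\le1$. All labels are $+1$.

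**Lemma 13.** *For such data, one call to $\mathrm{MIN}(\phi)$ with accuracy $\varepsilon$ and $O(\varepsilon^{-2})$ points yields, with probability at least $0.6$, a vector whose population risk is within $5\varepsilon$ of the minimum. The same holds over the ball. The instance can be generated in time polynomial in $N$, $\ell$, $1/\varepsilon$ and the description length of the distribution.*

*Proof.* Rejection sampling from the Gaussian generates (2) with constant acceptance probability. Stop after $O(\log(1/\varepsilon))$ attempts, use polynomially many bits, and round into the unit ball. This produces a rational point that can be coupled with $Z$ at expected distance at most $\varepsilon$. Every risk therefore changes by at most $\varepsilon$.

By symmetrization and contraction (Ledoux and Talagrand, 1991), the expected supremum over $\|\theta\|\le1$ of the deviation between empirical and population risk is at most $4/\sqrt n$. For $n=\lceil(400/\varepsilon)^2\rceil$, this supremum is at most $\varepsilon$ with probability at least $0.99$. The empirical risk is then uniformly within $2\varepsilon$ of $R$, and the call succeeds with probability at least $2/3$. ∎

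### A.3 Two reductions

**Lemma 14.** *Let $P$ be a form of degree $\ell\ge3$ that encodes a satisfiable $\Phi$ with gap $g$ and has symmetric range on the sphere. Let $T=\sigma^{-2}$ be large, with $N\le c_\delta T$. Put*
$$E=\|P\|_1e^{1/(2\delta)}\ell^\ell e^{-(1-3\delta)T/2},\qquad \zeta=2E+8\varepsilon/\tau,$$
*and suppose that*
$$\zeta\le g\,|H_\ell(\sigma)|/8. \tag{3}$$
*Then the call to $\mathrm{MIN}(\phi)$ in Lemma 13, with $Z=\sigma\widetilde G$, yields a witness with probability at least $0.6$. If $h$ is nondecreasing on $[0,1]$, so does the call to $\mathrm{MIN}_{\rm ball}(\phi)$.*

*Proof.* For a unit vector $w$ and $r\in[0,1]$, Lemmas 3 and 12 give
$$\big|\mathcal NR(rw)-A(r)-\tau H_\ell(r\sigma)P(w)\big|\le\tau E,$$
where $A(r)=\mathbb E[\phi(r\sigma w^\top G)\mathbf 1\{\|G\|^2\le T\}]$ does not depend on $w$.

Let $rw$ be an output with excess risk at most $5\varepsilon$. We have $A(r)\ge A(1)$. On the sphere this holds because $r=1$. On the ball it follows from the symmetry $G\mapsto-G$ and the monotonicity of $h$.

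First compare the output with the best unit vector. Since the range of $P$ is symmetric,
$$H_\ell(r\sigma)P(w)\le-|H_\ell(\sigma)|\,\|P\|_\infty+\zeta .$$
As $\|P\|_\infty\ge g$, condition (3) gives $|H_\ell(r\sigma)|\ge|H_\ell(\sigma)|/2>0$. In particular $r>0$, because $H_\ell(0)=0$.

Next compare the output with the best vector of the same norm $r$:
$$|H_\ell(r\sigma)|\,\big(\|P\|_\infty-|P(w)|\big)\le\zeta .$$
Therefore $|P(w)|\ge\|P\|_\infty-g/4$. ∎

**Lemma 15.** *Suppose that $h$ is nondecreasing on $[0,1]$ and that $h(a)=0$ for a rational $a\in(0,1)$. There are $c',C'>0$ with the following property. If $\Phi$ is satisfiable, $x\in(0,1-a]$, and*
$$e^{-c'm}\le\varepsilon\le m^{-C'}e^{-C'mx}\,h(a+x),$$
*then one call as in Lemma 13, in dimension $3m+1$, yields a witness for $P_4$ with probability at least $0.6$. This holds on both the sphere and the ball.*

*Proof.* Use (2) with $P=P_4$, $\delta=1/6$ and $T=\lceil3m/c_\delta\rceil$. Put
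$$\sigma^2=(1-a^2)/T,\qquad s^2=a^2-9\sigma^2>0,$$
and let $Z=\pm(s,\sigma\widetilde G)$ with a uniform sign. Then $\|Z\|\le1$ and $R(\theta)=-\frac12\mathbb E\,h(\theta^\top Z)$.

Write $\theta=(t,rw)$ with $\|w\|=1$, $r\ge0$ and $t^2+r^2\le1$. Define
$$U(t,r)=\mathbb E\,h(st+\sigma r\xi),\qquad V(t,r)=\mathbb E[h(st+\sigma r\xi)\mathrm{He}_4(\xi)].$$
By Lemmas 3 and 12, for a suitable $c'>0$,
$$\big|2\mathcal NR(\theta)+U(t,r)+\tau V(t,r)P(w)\big|\le e^{-c'm}\le\varepsilon .$$
A successful output thus maximizes $U+\tau VP$ to within $17\varepsilon$.

For $|\xi|\le3$, Cauchy–Schwarz gives $|st+\sigma r\xi|\le a$, so $h(st+\sigma r\xi)=0$. For $|\xi|>3$, we have $\mathrm{He}_4(\xi)=\xi^4-6\xi^2+3\ge1$. Hence $V\ge U\ge0$.

Next we bound $U^*=\max_{t^2+r^2=1}U(t,r)$ from below. Choose $u>0$ with $s^2+\sigma^2u^2=(a+x)^2$, so that $u^2\le9+2x/\sigma^2$. Taking $(t,r)=(s,\sigma u)/(a+x)$ gives
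$$U^*\ge\mathbb P(\xi\ge u)\,h(a+x)\ge\Omega(e^{-2x/\sigma^2})\,h(a+x).$$
Since $\sigma^{-2}=O(m)$ and $\tau g\ge m^{-O(1)}$, a large $C'$ ensures $17\varepsilon\le\tau gU^*/16$.

We have $0\le\tau P\le1$ on the sphere, so the output satisfies
$$2V\ge U+\tau VP\ge U^*-17\varepsilon\ge U^*/2 .$$
In particular $r>0$. Optimizing over $w$ with $(t,r)$ fixed shows that $\tau V(\|P\|_\infty-P(w))\le17\varepsilon$. Hence $P(w)\ge\|P\|_\infty-g/4$. ∎

## B. Deferred Proofs

### B.1 Proof of Lemma 3

Apply the identity $\mathbb E[e^{t\xi-t^2/2}\mathrm{He}_k(\xi)]=t^k$ in each coordinate. For all real $t$,
$$\mathbb E[e^{tw^\top G-t^2/2}W_P(G)]=t^\ell P(w)=\mathbb E[e^{t\xi-t^2/2}\mathrm{He}_\ell(\xi)]\,P(w).$$
Uniqueness of the Laplace transform gives $\mathbb E[W_P(G)\mid w^\top G]=\mathrm{He}_\ell(w^\top G)P(w)$, which proves the first claim. The second follows from $|\mathrm{He}_k(x)|\le\mathbb E(|x|+|\xi|)^k\le(|x|+k)^k$. ∎

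### B.2 Proof of Lemma 4

There are $\ell_0\in\{3,4\}$ and an even $\chi\in C_c^\infty(-1,1)$ such that
$$I=\int\phi\,\chi^{(\ell_0)}\ne0.$$
Indeed, the fourth derivative of the even part of $\phi$ and the third derivative of its odd part are even distributions. If both annihilated all even test functions, both would vanish on $(-1,1)$, and $\phi$ would be quadratic.

Let $\chi$ be supported in $[-s,s]$, where $0<s<1$. Choose $b\in(s^2,1)$ and $\nu>0$ with $e^{-\nu(b-s^2)}=1/10$. Put
$$y_0=e^{-\nu s^2},\qquad y_1=e^{-\nu b}=y_0/10 .$$
A smooth even function is a smooth function of $x^2$ (Whitney, 1943). Hence $\chi(x)=f(e^{-\nu x^2})$ for some $f\in C^\infty[0,1]$ that vanishes on $[0,y_0]$.

Consider the Bernstein polynomials
$$f_k(y)=\sum_{i=0}^kf(i/k)\binom ki y^i(1-y)^{k-i}=\sum_{y_0k\le j\le k}a_{k,j}\,y^j .$$
They converge to $f$ in $C^4[0,1]$ (DeVore and Lorentz, 1993, Chapter 10). By the chain rule, the $\ell_0$-th derivative of $(f_k-f)(e^{-\nu x^2})$ is bounded by a constant times $\|f_k-f\|_{C^4}(1+x^4)e^{-\nu x^2}$. As $\phi$ is bounded,
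$$\sum_ja_{k,j}\,\mathcal L(\nu j)\longrightarrow I. \tag{4}$$
On the other hand,
$$\begin{aligned}\sum_j|a_{k,j}|\,y_1^j&\le\max|f|\sum_{i\ge y_0k}\binom ki y_1^i(1+y_1)^{k-i}\\&\le\max|f|\;e^{-y_0k}(1+y_1+ey_1)^k\ \le\ \max|f|\;e^{-y_0k/2}\longrightarrow0.\end{aligned}$$
Comparing with (4), for every large $k$ there is $j\in[y_0k,k]$ with $|\mathcal L(\nu j)|\ge y_1^j=e^{-b\nu j}$. Take $k=\lceil\Lambda/(\nu y_0)\rceil$, $\lambda=\nu j$ and any $C\ge2/y_0$. ∎

### B.3 Proof of Theorem 5

Take $\ell_0,b,C$ from Lemma 4, with $b$ and $C$ rational. Put $\delta=(1-b)/4$, so that $1-3\delta=b+\delta$. Let $N_1$ be the number of variables of the form in Lemma 11(3) after raising. Set
$$\Lambda=\lceil N_1/c_\delta\rceil=\Theta(m/\log m),\qquad\varepsilon=2^{-\lceil4C\Lambda\rceil}.$$
Let $\lambda\in[\Lambda,C\Lambda]$ be given by Lemma 4. Then $\varepsilon\le e^{-2\lambda}$. We will repeatedly use $m^{O(q)}=e^{o(\Lambda)}$.

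**Finding a usable signal.** Let $n_v$ be the centered Gaussian density of variance $v$, and define
$$F(v)=\int\phi(x)(-\partial_x)^{\ell_0}n_v(x)\,dx .$$
We have $\partial_vn_v=\frac12\partial_x^2n_v$ and $(-\partial_x)^\ell n_v(x)=v^{-\ell/2}\mathrm{He}_\ell(x/\sqrt v)\,n_v(x)$. Hence
$$F^{(i)}(v)=2^{-i}v^{-\ell/2}H_\ell(\sqrt v),\qquad\ell=\ell_0+2i. \tag{5}$$

Put $v_0=1/(2\lambda)$ and $v_1=m^{-3}<v_0$. By Lemma 4, $|F(v_0)|=\sqrt{\lambda/\pi}\,|\mathcal L(\lambda)|\ge e^{-b\lambda}$. Taylor's theorem gives $v_*\in[v_1,v_0]$ with
$$F(v_0)=\sum_{i<2q}\frac{F^{(i)}(v_1)}{i!}(v_0-v_1)^i+\frac{F^{(2q)}(v_*)}{(2q)!}(v_0-v_1)^{2q}.$$
Since $v_0\le1$ and $\sum_i1/i!<3$, one of the displayed derivatives has magnitude at least $e^{-b\lambda}/3$. By (5), there are $\ell\le4q+4$ and $\sigma$ such that
$$|H_\ell(\sigma)|\ge e^{-b\lambda-o(\Lambda)} \tag{6}$$
and one of the following holds:

- **(a)** $\sigma^2=m^{-3}$ and $\ell\ge3$;
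- **(b)** $m^{-3}\le\sigma^2\le1/(2\lambda)$ and $\ell\ge4q$.

The function $H_\ell$ is Lipschitz with constant $\mathbb E|\xi\,\mathrm{He}_\ell(\xi)|\le\sqrt{\ell!}=e^{o(\Lambda)}$. Rounding $\sigma$ down to a multiple of $\varepsilon$ therefore preserves (6). After rounding, $T=\sigma^{-2}$ lies in $[2\lambda,2m^3]$.

**Choosing the form.** In case (a), let $P$ be the cubic of Lemma 11(2), raised to degree $\ell$. It has at most $8m^2+1\le c_\delta m^3\le c_\delta T$ variables. In case (b), let $P$ be the form of Lemma 11(3), raised to degree $\ell$. It has $N_1\le c_\delta\Lambda\le c_\delta T$ variables.

In both cases, $\|P\|_1$, $1/g$ and $1/\tau$ are at most $e^{o(\Lambda)}$. The quantity $\zeta$ of Lemma 14 thus satisfies
$$\zeta\le e^{-(b+\delta)\lambda+o(\Lambda)}.$$
By (6) and $\lambda\ge\Lambda$, condition (3) holds for large $m$.

**The algorithm.** The reduction need not know $\ell$, $\sigma$, or which case occurs. It tries both forms, all admissible degrees $\ell\le4q+4$, and all multiples $\sigma$ of $\varepsilon$ for which $2\Lambda\le T\le2m^3$ and $N\le c_\delta T$. For each choice it makes the call of Lemma 13. It accepts if some normalized output $w$ has $|P(w)|>\vartheta-g/2$, evaluated to accuracy $g/8$.

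An unsatisfiable formula is never accepted. By Lemma 14, a satisfiable formula is accepted with probability at least $0.6$.

There are $e^{O(\Lambda)}$ calls. Each has size $M=e^{O(\Lambda)}$ and is generated in time $e^{O(\Lambda)}$. If each call took time $O(M^{c\log\log M})$, the total time would be
$$\exp\big(O(\Lambda)+O(c\Lambda\log\Lambda)\big)=\exp\big(o(m)+O(cm)\big).$$
The implicit constants do not depend on $c$, so a small enough $c$ contradicts ETH. When $h$ is nondecreasing, Lemma 14 gives the same conclusion for the ball. ∎

### B.4 Proof of Theorem 6

Suppose first that $d\ge8\log(3/\varepsilon)$. For a uniformly random unit vector $\theta$ and any $\|z\|\le1$, the standard cap bound gives $\mathbb P(\theta^\top z<-1/2)\le e^{-d/8}\le\varepsilon/3$. Since $0\le\phi\le1$, Markov's inequality shows that $\theta$ has empirical risk at most $\varepsilon$ with probability at least $2/3$.

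Now suppose that $d<8\log(3/\varepsilon)$, and put $L=\log(1/\varepsilon)$. Cauchy's estimate on the circle of radius $x/2$ about $x>0$ gives
$$\big|\partial_x^r\,e^{-1/x}\big|\le r!\,(2/x)^re^{-2/(3x)}\le(3r^2)^r .$$
By Jackson's theorem (DeVore and Lorentz, 1993), for $k\ge2r$ some polynomial of degree $k$ approximates $\phi$ on $[-1,1]$ to within $(C_0/k)^r\max|\phi^{(r)}|$, where $C_0$ is absolute. Taking $r=\Theta(L)$ and $k=\Theta(L^2)$ makes this error at most any fixed power of $\varepsilon$. Chebyshev interpolation loses only a factor $O(\log k)$. We can therefore compute a rational polynomial of degree $k$ within $\varepsilon/4$ of $\phi$.

The corresponding empirical risk is a polynomial of degree $k$ in $d$ variables. Feasibility of $O(d)$ polynomial inequalities of degree at most $k$ in $d$ variables is decidable in time $(dk)^{O(d)}$ times a polynomial in the bit length (Renegar, 1992). Bisection on the objective value, and then on the coordinates, finds an $\varepsilon/2$-minimizer on the sphere. The total time is $M^{O(1)}e^{O(L\log L)}=M^{O(\log\log M)}$. ∎

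### B.5 Proof of Theorem 7

Write $\phi(\alpha)=c_0-c_1\alpha-c_2\alpha^2$ and $r=\|x\|$. If $r\le\gamma$, then $\Delta\mathcal C_\gamma=0$. So let $r>\gamma$, and assume $\eta\ge1/2$ by symmetry. Then $\Delta\mathcal C_\gamma$ equals $0$ for $\alpha>\gamma$, equals $\eta$ for $|\alpha|\le\gamma$, and equals $2\eta-1$ for $\alpha<-\gamma$.

If $c_2\le0$, then $\alpha=0$ minimizes the conditional $\phi$-risk at $\eta=1/2$. If $c_2>0$ and $c_1\le0$, then $\alpha=-r$ minimizes it at $\eta=1$. In both cases calibration fails.

If $c_1,c_2>0$, then
$$\Delta\mathcal C_\phi=c_1(2\eta-1)(r-\alpha)+c_2(r^2-\alpha^2).$$
This is at least $2\gamma c_2(r-\gamma)$ for $|\alpha|\le\gamma$, and at least $c_1(2\eta-1)(r-\gamma)$ for $\alpha<-\gamma$. The stated inequality and calibration follow.

For minimization, we recall the standard trust-region argument. Up to a constant, the empirical risk is $\theta^\top Q\theta-v^\top\theta$ with $Q$ symmetric. Let $\lambda_0$ be the least eigenvalue of $Q$, with an eigenvector $u$ signed so that $v^\top u\ge0$. Minimize the convex function
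$$\theta^\top(Q-\lambda_0I)\theta-v^\top\theta$$
over the ball, and then move in direction $u$ until reaching the sphere. The move does not increase this function, and on the sphere the function differs from the risk by a constant. Each step can be carried out to the required accuracy in time $M^{O(1)}$. ∎

### B.6 Proof of Theorem 9

**Calibration.** The loss $\phi_p$ is strictly decreasing and concave on $[-1,1]$. Its conditional risks are concave there and constant on either side, hence quasiconcave. Also $h(\alpha)=\psi(|\alpha|)$ on $[-1,1]$, which vanishes exactly for $|\alpha|\le\gamma$. Proposition 1 applies.

**Lower bound.** We have $h(\gamma+x)\ge\frac x2e^{-(2/x)^\kappa}$. Take $x=m^{-1/(\kappa+1)}$, so that $mx=x^{-\kappa}=m^{1/p}$. Since $p>1$, Lemma 15 applies with $a=\gamma$ and $\varepsilon=\exp(-\Theta(m^{1/p}))$. The resulting instance has $\log M=O(m^{1/p})$. Time $O(\exp(c\log^pM))$ would therefore decide $\Phi$ in time $e^{O(cm)+o(m)}$, contradicting ETH for small $c$.

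**Stability of the derivative.** Put $L=\max\{p,\log(1/\varepsilon)\}$ and $K=\max\{1,\kappa L^p\}$. For $\alpha>\gamma$ and $u=(\alpha-\gamma)^{-\kappa}$, we have $\psi'=e^{-u}$ and $\psi''=\kappa u^pe^{-u}$. If $u\le L$, then $\psi''\le K\psi'$. If $u>L$, then $\psi''\le K\varepsilon$, because $u^pe^{-u}$ decreases for $u\ge p$.

Thus $\log(\psi'+\varepsilon)$ is $K$-Lipschitz. In particular,
$$|\psi'(\alpha')-\psi'(\alpha)|\le2K\delta\,(\psi'(\alpha)+\varepsilon)\qquad\text{if }|\alpha'-\alpha|\le\delta\le1/K. \tag{7}$$

**The optimum.** Let $z_i=y_ix_i$, with mean $\bar z$. We must maximize
$$J(\theta)=\bar z^\top\theta+\frac1n\sum_i\psi(\theta^\top z_i).$$
This function is convex and $2$-Lipschitz. Its maximum over the ball is attained at a unit vector $\theta^*$, where $\nabla J(\theta^*)=\lambda\theta^*$ for some $\lambda\le2$. Put $\alpha_i=z_i^\top\theta^*$ and $W=\frac1n\sum_i\psi'(\alpha_i)$. Convexity gives
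$$0\le\psi(\alpha)\le(\alpha-\gamma)\psi'(\alpha)\le\psi'(\alpha)\qquad(|\alpha|\le1).$$

If $W\le\varepsilon$, then $J(\theta^*)\le\|\bar z\|+\varepsilon$, so $\bar z/\|\bar z\|$ is $\varepsilon$-optimal. If $\bar z=0$, any unit vector serves instead. We include this vector as a candidate and assume from now on that $W>\varepsilon$.

Since $J(\theta^*)\ge J(0)=0$,
$$\lambda=\bar z^\top\theta^*+\frac1n\sum_i\alpha_i\psi'(\alpha_i)\ge\frac1n\sum_i\big(\alpha_i\psi'(\alpha_i)-\psi(\alpha_i)\big)\ge\gamma W.$$
Guess a power of two $\mu$ with $\mu\le\lambda<2\mu$. There are $O(L)$ choices, and the correct one satisfies $W\le2\mu/\gamma$.

**Halving the distance.** Let $\mathcal D=\operatorname{conv}\{\pm z_i\}$ and $k=\lceil(64K/\gamma)^2\rceil$. Let $\mathcal A$ be the set of averages of $k$ signed data points, so that $|\mathcal A|\le(2n)^k$. Every point of $\mathcal D$ lies within $k^{-1/2}$ of $\mathcal A$, because an average of $k$ independent draws has mean squared error at most $1/k$. This is Maurey's lemma. We also use the elementary inequality
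$$\Big\|\frac u{\|u\|}-\theta^*\Big\|\le\frac{2\|u-\lambda\theta^*\|}{\lambda}\qquad(u\ne0). \tag{8}$$

Put $\delta_j=2^{-j}/K$. We have $\lambda\theta^*-\bar z\in(2\mu/\gamma)\mathcal D$. By (8), normalizing a suitable element of $\bar z+(2\mu/\gamma)\mathcal A$ gives a unit vector $\theta_0$ within $\delta_0/16$ of $\theta^*$.

Suppose that a unit vector $\theta_j$ is within $\delta_j$ of $\theta^*$. By (7) and $W+\varepsilon\le4\mu/\gamma$,
$$\lambda\theta^*-\nabla J(\theta_j)=\frac1n\sum_i\big(\psi'(\alpha_i)-\psi'(\theta_j^\top z_i)\big)z_i\ \in\ \frac{8K\delta_j\mu}{\gamma}\,\mathcal D .$$
Some element of $\nabla J(\theta_j)+(8K\delta_j\mu/\gamma)\mathcal A$ is therefore within $\delta_j\mu/8$ of $\lambda\theta^*$. By (8), its normalization $\theta_{j+1}$ is within $\delta_j/4=\delta_{j+1}/2$ of $\theta^*$. The remaining $\delta_{j+1}/2$ absorbs rounding errors.

After $\lceil\log_2(2/\varepsilon)\rceil$ steps, the correct sequence of choices reaches an $\varepsilon$-optimal vector. Enumerate all sequences, discard those that produce a zero vector, and return the best candidate after evaluating each to accuracy $\varepsilon$. The result is $3\varepsilon$-optimal, and we rescale $\varepsilon$. The running time is
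$$M^{O(1)}(2n)^{O(K^2L)}=\exp\big(O(\log^{2p+2}M)\big).\qquad∎$$

### B.7 Proof of Proposition 10

On $[-1,1]$, the ramp loss has $h(\alpha)=\frac12(|\alpha|-|1-\beta|)_+$. The modified squared loss has $h(\alpha)=2x-x^2$ with $x=(|\alpha|-\beta)_+$. For the sigmoid loss,
$$\phi(\alpha)+\phi(-\alpha)=1+\frac{\sinh\beta}{\cosh\alpha+\cosh\beta}.$$
In all three cases $h$ is nondecreasing on $[0,1]$.

For the ramp loss with $\beta\ne1$, take $a=|1-\beta|$. For the modified squared loss with $\beta>0$, take $a=\beta$. Lemma 15 then applies with $x=1/m$ and $\varepsilon=m^{-O(1)}$.

In the remaining cases,
$$h(\alpha)=a_2\alpha^2+a_k|\alpha|^k+O(|\alpha|^{k+1})$$
for some $a_k\ne0$ and a positive integer $k\ne2$. For the ramp and modified squared losses, $k=1$. For the sigmoid loss, $k\ge4$ exists because its even part is analytic and not a polynomial. As $h$ is bounded, the remainder estimate holds on all of $\mathbb R$.

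Gaussian moments give $\mathbb E[|\xi|^k\mathrm{He}_4(\xi)]=k(k-2)\,\mathbb E|\xi|^k$. Hence, as $\sigma\to0$,
$$|H_4(\sigma)|=\tfrac12\big|\mathbb E[h(\sigma\xi)\mathrm{He}_4(\xi)]\big|=\Theta(\sigma^k).$$
Apply Lemma 14 with $\delta=1/6$, $\sigma=m^{-2}$, and the cubic of Lemma 11 raised to degree $4$. The error $E$ is exponentially small, while $\tau$, $g$ and $|H_4(\sigma)|$ are at least $m^{-O(1)}$. Condition (3) therefore holds for an inverse-polynomial $\varepsilon$. ∎
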